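\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\paraheader}[1]{\smallskip\noindent{\sffamily\bfseries #1}}

\begin{document}

\title{A Two-Round Auction with Nearly Second-Order Latency Rents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a first-price auction for an asset with volatility $\sigma$, a bidder who sees prices $T$
units of time before his rivals costs the seller an amount of order $\sqrt\nu$, where
$\nu=\sigma^2T$. We give an auction for a divisible asset, with two rounds $T$ apart and no
reserve price, that loses only $O(\nu\log(1/\nu))$ as $\nu\to0$. The bound holds in every
perfect Bayesian equilibrium, for any fixed number $n\ge2$ of risk-neutral bidders with
independent, possibly private, latencies of at most $T$. It assumes that the first-round winner
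is announced and that losing bids stay sealed. The auction uses no price oracle and does not
depend on $\sigma$ or $n$. In its second round, bidders gain nothing from false names, and a
seller whose own value is a chosen margin below the winning bid gains nothing from shill orders.
We also prove two lower bounds, in a Black--Scholes environment with several sources of news.
Every one-round mechanism loses $\Omega(\sqrt\nu)$. With two bidders, every two-round auction in
a class of manipulation-resistant contract auctions loses $\Omega(\nu\log(1/\nu))$, so our rate
is optimal in that class.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a volatile asset is sold by sealed bid, the bidder with the freshest view of the market
profits at the seller's expense. \citet{mpr} put a price on this last-mover advantage. In a
first-price auction without a reserve, under Black--Scholes prices, a lead of $T$ is worth
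\begin{equation}\label{eq:mpr}
p_0\bigl(2\Phi(\sqrt{\nu/2})-1\bigr)\sim p_0\sqrt{\nu/\pi},\qquad \nu=\sigma^2T,
\end{equation}
where $p_0$ is the initial price. Because of the square root, very short leads are
disproportionately valuable. Among the problems facing on-chain auctions, they single this one
out as the hardest to address, since a protocol cannot tell strategic delay from network delay.
This paper asks whether the auction itself can be designed so that the lead is worth much less.

Our starting point is that a latency advantage expires: whatever the fast bidder knows now,
everyone knows $T$ later. The seller could therefore select a buyer now and let the other bidders
set the price later. There are three obstacles. The later round has a last mover of its own. Both
buyer and seller would like to manipulate it. And the later price will be biased by market power,
by an amount that the seller does not know.

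Our contributions are as follows. We construct a two-round auction that overcomes these
obstacles. The first round is a first-price auction in which each bidder also chooses how strongly
his payment will respond to later demand. In the second round, anyone may buy a small part of the
asset from the winner's allocation, at a price that rises with total demand. For any fixed number
$n\ge2$ of bidders with independent latencies, and with only the winner and his bid announced
between rounds, the seller loses $O(p_0\nu\log(1/\nu))$ in every equilibrium
(Theorem~\ref{thm:main}). Up to the logarithm, the relative loss is the square of that in
\eqref{eq:mpr}.

We then show that the second round is needed. If each bidder may be early on a different source of
news, every one-round mechanism loses $\Omega(p_0\sqrt\nu)$, even if the seller knows the
environment and picks the equilibrium (Theorem~\ref{thm:one}). The remaining loss is also
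unavoidable, logarithm included, in two-bidder auctions where each bid names a
manipulation-resistant contract and the loser's trade settles it (Theorem~\ref{thm:two}).

\subsection{Applications}

The intended applications are on-chain sales of fungible tokens, such as filling a user's market
order or liquidating collateral. Like a sealed-bid auction, ours needs censorship resistance and
bid privacy. It does not need the protocol to equalize timing, and the same party may move last in
both rounds. The only timing requirement is that the rounds be at least the largest latency apart.
Our $\nu$ is the variance over that spacing. Every payment is bounded by an amount that the payer
knows when he acts, so it can be collateralized.

\subsection{Literature Review}

The equilibrium behind \eqref{eq:mpr} is due to \citet{emw}. \citet{geography} extend the latency
model to several sources of news. With two bidders they again find first-price rents proportional
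to a standard deviation. We borrow their multi-source model. Proposed remedies for latency races
include batch auctions \citep{budish} and the sale of priority \citep{timeboost,capponi}. These
address the race to arrive first, whereas the rent in \eqref{eq:mpr} arises within a batch.

\citet{brooksdu} find the common-value auction with the best revenue guarantee over all
information structures, for a known prior. Its loss vanishes as the number of bidders grows. We
hold that number fixed, and Theorem~\ref{thm:one} applies to their auction as to any other
one-round mechanism.

It is well known that payments contingent on later information reduce rents. \citet{hansen} and
\citet{dks} assume that this information is verifiable. \citet{mezzetti} obtains it from a second
round of reports, and \citet{cremer} exploit correlation among first-round reports. Both use the
prior and rely on a truthful equilibrium. \citet{eso} show that information arriving after
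contracting need earn no rent. Manipulation of settlement prices is studied by \citet{kumar} and
\citet{duffie}, shill bids by \citet{komo}, and false names by \citet{pan}. What is new here is a
contingent payment that needs no verifiable signal or prior, resists these manipulations in the
round that sets it, and has a guarantee in all equilibria with a matching lower bound.

Our proofs use the uniform upward deviations of \citet{bbm}, a monotonicity argument in the style
of \citet{rosen}, the linear solution of quadratic problems that goes back to \citet{radner}, and
the mimicking argument for independent types familiar from \citet{myerson}.

\section{Model}\label{sec:model}

\begin{enumerate}
\item One divisible unit of an asset is for sale to $n\ge2$ risk-neutral bidders. There is no
reserve price.
\item A finite set $E_1$ of news items arrives before round 1 closes, and a finite set $E_2$
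arrives between the rounds. Item $e$ multiplies the price by a positive random variable $M_e$ with
mean one, and these variables are independent. The price at the close of round 1 and the common
value are
\[
p=p_0\prod_{e\in E_1}M_e,\qquad v=p\prod_{e\in E_2}M_e.
\]
\item The centered returns $\xi_e=\log M_e-\E\log M_e$ satisfy
$\E\exp(t\xi_e)\le\exp(t^2\nu_e/2)$ for all real $t$. The numbers $\nu_e$ sum to at most $\nu$
over each of $E_1$ and $E_2$.
\item Bidder $i$ privately knows his \emph{type} $I_i\subseteq E_1\cup E_2$, the set of items
that he sees early. Types are independent of each other and of the news, and may be deterministic.
\item In round 1 bidder $i$ sees the items in $I_i\cap E_1$. In round 2 he sees all of $E_1$ and
the items in $I_i\cap E_2$.
\end{enumerate}
The bidders commonly know $p_0$ and all the distributions. If $R$ is the seller's revenue, her
loss is $\Loss=p_0-\E R$.

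\subsection{Continuous-Time Setting}

Let the price be a driftless geometric Brownian motion with volatility $\sigma$, driven by one or
more independent sources. Let the rounds close at times $T$ and $2T$. Each bidder sees each source
with a delay drawn from a finite subset of $[0,T]$. Cutting the paths at the finitely many possible
observation times gives the model above with $\nu=\sigma^2T$. The two bidders of \citet{mpr} have
types $\emptyset$ and $E_1\cup E_2$.

\subsection{The Auction}\label{sec:auction}

The seller chooses one number $\gamma\in(0,1]$, whose role is explained by
Proposition~\ref{prop:manip}. Put
\[
\alpha=1/10,\qquad \lambda=\gamma/22,\qquad \beta=\lambda/100.
\]

\paraheader{Round 1.} Each bidder abstains or submits a sealed bid $(b,\theta)$, with a price
$b>0$ and a \emph{slope} $\theta\in[0,2]$. The highest $b$ wins, and ties are broken by a fixed
priority. The winner is called the \emph{holder}, and the other bidders \emph{outsiders}. The
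holder's name and bid are announced, while losing bids stay sealed. The winning bid sets the
\emph{floor}
\[
k=b(1-\beta\theta).
\]
If nobody bids, there is no sale.

\paraheader{Round 2.} Each bidder $j$, the holder included, submits a sealed order $a_j\ge0$. Let
$A=\sum_ja_j$ and $\bar A=\min(A,1)$. Order $a_j$ buys $\alpha a_j/\max(A,1)$ units at the unit
price $k+\lambda bA$. The holder takes the remaining $1-\alpha\bar A$ units at the unit price $k$,
and also pays the surcharge $\lambda b\theta\bar A$. Revenue is therefore
\begin{equation}\label{eq:revenue}
R=k+\lambda b\bar A(\theta+\alpha A).
\end{equation}

A bidder who raises his slope obtains a lower floor in exchange for a larger surcharge. To see why
this helps, suppose that $n=2$, that only the outsider orders, and that his estimate $\hat v$ of
the value is slightly above $k$. He orders $(\hat v-k)/(2\lambda b)$. At slope $2$, floor plus
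surcharge is exactly $\hat v$. Round-1 news then has no first-order effect on the holder's profit,
so a slow bidder can bid aggressively without fear of the winner's curse. For general $n$ the
corresponding slope is $n/(n-1)$. The seller need not know it, since the bidders choose it.

\subsection{Equilibrium}

A \emph{public history} consists of the news in $E_1$, the holder's name, and his bid. An
\emph{equilibrium} is a perfect Bayesian equilibrium in the following sense. The strategies, which
may be mixed, form a Nash equilibrium. After every public history, the orders form a Bayesian Nash
equilibrium under a common belief about the bidders' types and round-1 bids. This belief is a
product across bidders and is independent of the news in $E_2$. Each factor is derived from that
bidder's strategy by Bayes' rule whenever possible. For the holder we condition on his making the
announced bid, and for an outsider on his losing to it.

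Given the news in $E_1$, the bidders' (type, bid) pairs are independent. So on the equilibrium
path this belief is the true conditional distribution.

We also allow bids to be restricted to a \emph{fine} set. This means that for all $d\in[0,2p_0]$
and $\theta_0\in[0,2]$, some permitted bid $(b,\theta)$ has $d<b\le d+\nu^3p_0$ and
$|\theta-\theta_0|\le\nu^3$. The unrestricted set is fine, and so are suitable finite grids.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
For every $n\ge2$ and $\gamma\in(0,1]$ there are $C,\nu_0>0$ with the following property. In every
environment of Section~\ref{sec:model} with $n$ bidders and $0<\nu\le\nu_0$, every equilibrium of
the two-round auction with a fine bid set satisfies
\[
\Loss\le C\,p_0\,\nu\log(1/\nu).
\]
The same holds if the holder is barred from ordering in round 2.
\end{theorem}

We comment on manipulation, existence, and scope before turning to the proof. Proofs omitted from
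the text are in the appendix.

\paraheader{Manipulation.} A contingent payment is of little use on-chain if its inputs can be
faked cheaply. The holder's own orders are already part of the game. The next result covers false
names and the seller's orders.

\begin{proposition}\label{prop:manip}
Splitting an order among several names changes no bidder's total allocation or payment. If the
seller values the asset at $c\le(1-\gamma)b$ per unit, then, whatever the bidders order, she cannot
gain by adding orders of her own.
\end{proposition}

In round 1, a shill bid that loses has no effect, and one that wins leaves the seller with at least
nine tenths of her own asset.

\paraheader{Existence.} We establish existence for finite discretizations, such as binomial prices
with bids on a grid. The constant in Theorem~\ref{thm:main} does not depend on the discretization.
We do not prove existence for continuous news or bids.

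\begin{proposition}\label{prop:exist}
If each $M_e$ has finite support and the bid set is finite, an equilibrium exists.
\end{proposition}

\paraheader{Scope.} The theorem is asymptotic in $\nu$. Our constants are large and grow with $n$,
and we have not optimized them. We assume that bidders do not collude. The rules make no use of
identities beyond breaking ties, but the analysis assumes that bidders can tell who won.

\subsection{Proof of Theorem \ref{thm:main}}

We first show that round 2 tracks the price. We then find a function $G$ such that a winning bid of
$b$ costs the seller little more than $G(b)$, while any bidder, however slow, can earn nearly
$G(b)$ by winning at that price. Competition then drives $G$ close to zero.

Rescale so that $p_0=1$. Constants, including those in $O(\cdot)$, depend only on $n$ and
$\gamma$, and $\nu$ is sufficiently small. We write $\E[X;F]$ for the expectation of $X$ times the
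indicator of $F$. Let
\[
\rho=\frac{n-1}{n},\qquad \eta=\frac\beta\rho,\qquad w=\sqrt{\nu\log(1/\nu)},\qquad
N=\{|p-1|\le5w\}.
\]
Since $\E M_e=1$, we have $-\nu_e/2\le\E\log M_e\le0$. The sub-Gaussian tail bound therefore gives
$\Pr(N^c)\le2\nu^8$, and by Cauchy--Schwarz $\E[v;N^c]=O(\nu^4)$.

At a public history, define the normalized gaps
\[
z=\frac{v-k}{\lambda b},\qquad z_0=\frac{p-k}{\lambda b}.
\]
The first lemma says that, away from the floor, expected demand is $\rho z_0$ up to an error of
order $\nu$, whatever the outsiders' latencies.

\begin{lemma}\label{lem:demand}
Fix a public history with $0\le z_0\le0.22$, and take expectations under its belief.
\begin{enumerate}
\item[(a)] $\E\bar A\ge\rho z_0-O(\nu)$.
\item[(b)] If $z_0\ge6nw/\lambda$, then $\E\bar A\le\rho z_0+O(\nu)$ and
$\E[z^+\bar A]\le2\rho z_0^2+O(\nu)$.
\end{enumerate}
\end{lemma}

The surcharge thus returns about a fraction $\rho\theta$ of the gap $p-k$ to the seller. Writing
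$\delta=1-\rho\theta$ for the remaining fraction, we have $p-k=p-b+\eta b(1-\delta)$. This leads us
to define, for $b\ge0$,
\[
g(b,p)=\max_{0\le\delta\le1}\ \delta\bigl(p-b+\eta b(1-\delta)\bigr),\qquad G(b)=g(b,1).
\]
The function $G$ is convex, nonincreasing and $1$-Lipschitz. It falls strictly from $G(0)=1$ to
zero at $b=1/(1-\eta)<2$. The first-order condition shows that a maximizer $\delta$ satisfies
\begin{equation}\label{eq:foc}
\begin{aligned}
0<\delta<1&\ \Longrightarrow\ p-b+\eta b(1-\delta)=\eta b\delta\ \text{ and }\ b>p/(1+\eta),\\
\delta=1&\ \Longrightarrow\ b\le p/(1+\eta).
\end{aligned}
\end{equation}
For $p\ge1/2$ it follows that $g(b,p)\ge\eta\delta^2/3$. Hence
\[
g(b,p)\le G(b)+\delta|p-1|\le G(b)+\tfrac1{101}g(b,p)+O((p-1)^2),
\]
and so
\begin{equation}\label{eq:gG}
g(b,p)\le1.01\,G(b)+O(w^2)\quad\text{on }N.
\end{equation}

Let $B$ be the highest price bid in round 1, counting abstention as a bid of $0$.

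\begin{lemma}\label{lem:loss}
There is a constant $C_1$ such that, on $N$, the expectation of $v-R$ given the news in $E_1$ and
the announced outcome of round 1 is at most $1.12\,G(B)+C_1w^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:gG}, it suffices to bound this expectation by $1.1\,g(B,p)+O(\nu)$. If nobody bids, it
equals $p=g(0,p)$. Otherwise let $(b,\theta)$ win and put $x=p-k$. By \eqref{eq:revenue}, the
expectation is at most $x-\lambda b\theta\,\E\bar A$.

If $z_0\le0$, this is nonpositive. If $0<z_0\le0.22$, then $b\le3$, and Lemma~\ref{lem:demand}(a)
bounds it by $(1-\rho\theta)x+O(\nu)$. Here $(1-\rho\theta)x$ is either negative or one of the
terms in the maximum defining $g(b,p)$. If $z_0>0.22$, then $x>22\beta b$, so
$p-b\ge x-2\beta b\ge\frac{10}{11}x$. Thus $x\le1.1(p-b)\le1.1\,g(b,p)$. \qed
\end{proof}

\begin{lemma}\label{lem:bid}
There is a constant $K\ge10C_1$ such that, for every $d\ge0$ with $G(d)\ge Kw^2$, some permitted
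bid $(b,\theta)$ with $d<b\le d+\nu^3$ has the following property. A bidder who wins with it and
places no order expects a profit of at least $0.89\,G(d)$ on $N$, conditional on winning, on his
round-1 information, and on all the news in $E_1$.
\end{lemma}

\begin{proof}
Let $\delta>0$ attain $G(d)$ and put $x_0=1-d+\eta d(1-\delta)$, so that $G(d)=\delta x_0$. Choose
a permitted bid with $d<b\le d+\nu^3$ and $|\theta-(1-\delta)/\rho|\le\nu^3$. Its gap $x=p-k$
satisfies $|x-x_0|\le6w$ on $N$.

Suppose that $\delta=1$. Then $\theta\le\nu^3$, and $G(d)=x_0\ge\eta/(1+\eta)$ by \eqref{eq:foc}.
Whatever the outsiders order, the expected profit is at least
\[
x-\alpha\E(v-k)^+-\lambda b\theta\ge0.9\,x_0-O(w)\ge0.89\,G(d).
\]

Suppose that $\delta<1$. By \eqref{eq:foc}, $x_0=\eta d\delta$ and
$x_0^2=\eta dG(d)\ge\eta Kw^2/2$. For $K$ large this gives $|x-x_0|\le x_0/100$ and
\[
\frac{6nw}{\lambda}\le z_0\le\frac{1.01\,\eta\delta}{\lambda}=\frac{1.01\,\delta}{100\rho}\le0.22.
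\]
Conditional on the bidder winning, the outsiders' types and bids are distributed as in the public
belief. That belief may be wrong about the holder, and may have him place an order. But including
such an order only increases $\bar A$, so the upper bounds of Lemma~\ref{lem:demand}(b) also apply
to the outsiders' orders alone. The expected profit is therefore at least
\[
\lambda b\bigl(z_0-\theta\rho z_0-2\alpha\rho z_0^2\bigr)-O(\nu)
=x(\delta-2\alpha\rho z_0)-O(\nu)\ge0.98\,G(d)-O(\nu).
\]
Since $G(d)\ge Kw^2$ and $\nu=o(w^2)$, this is at least $0.89\,G(d)$. \qed
\end{proof}

\paraheader{Competition in round 1.} Fix $d$ with $G(d)\ge Kw^2$, and consider the following
deviation by bidder $i$. Whenever his equilibrium price is at most $d$, he submits the bid of
Lemma~\ref{lem:bid} instead. If it wins, he places no order. If it loses, he continues as he would
have after his original bid. In the latter case nothing changes, because the original bid would
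also have lost and losing bids are sealed.

Let $F_i$ be the event that he switches and wins. With $B$ still denoting the highest equilibrium
price,
\[
\{B\le d\}\subseteq F_i\subseteq\{B\le d+\nu^3\}.
\]
On $F_i$ he pays at most $4$. By Lemma~\ref{lem:bid}, his new profit on $F_i$ therefore contributes
at least $0.89\,G(d)\Pr(B\le d)-O(\nu^8)$ in expectation. His equilibrium profit $U_i$ never exceeds
$v$. Since the deviation does not pay,
\[
0.89\,G(d)\Pr(B\le d)\le\E[U_i;B\le d]+\E[v;d<B\le d+\nu^3]+O(\nu^8).
\]
Sum over $i$, use $\sum_iU_i\le v-R\le v$, and apply Lemma~\ref{lem:loss} on $N$. We have
$C_1w^2\le0.1\,G(d)$ and $0.89n-0.1\ge1.68=\frac32\cdot1.12$. Hence
\begin{equation}\label{eq:bertrand}
\tfrac32\,G(d)\Pr(B\le d)\le\E[G(B);B\le d]+\mathrm{err}(d),
\end{equation}
where $\mathrm{err}(d)=n\E[v;d<B\le d+\nu^3]+O(\nu^4)\ge0$. By Fubini's theorem, the integral of
$\mathrm{err}$ over $[0,2]$ is $O(\nu^3)$.

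Put $Y=G(B)$ and $y_0=Kw^2$. For $y\in[y_0,1]$, inequality \eqref{eq:bertrand} at $d=G^{-1}(y)$
reads
\[
\tfrac32\,y\Pr(Y\ge y)\le\E[Y;Y\ge y]+\mathrm{err}(G^{-1}(y)).
\]
Multiply by $y$ and integrate over $[y_0,1]$. The error integrates to $O(\nu^3)$ because $G$ is
$1$-Lipschitz, so
\[
\tfrac12\E[Y^3-y_0^3;Y\ge y_0]\le\tfrac12\E[Y^3-Yy_0^2;Y\ge y_0]+O(\nu^3).
\]
That is, $y_0^2\,\E(Y-y_0)^+=O(\nu^3)$, which gives $\E Y\le y_0+O(\nu)$. By Lemma~\ref{lem:loss},
\[
\Loss\le1.12\,\E Y+C_1w^2+O(\nu^4)=O(w^2).
\]
If the holder is barred from ordering, every step holds with his order set to zero. \qed

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use the following Black--Scholes environment, which we call $\mathcal E_n$. There
are $n$ independent sources, each contributing log-variance $s^2=\nu/n$ per period of length $T$.
Independently, with probability $1/n$, bidder $i$ is \emph{fast} and sees source $i$ without delay.
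Otherwise he is \emph{slow} and sees it with delay $T$. He always sees the other sources with delay
$T$. Let $M_i$ be the first-period price factor of source $i$. In the proofs we take $p_0=1$.

\subsection{One Round}

In a \emph{one-round mechanism}, the bidders simultaneously send messages at time $T$. The messages
determine, possibly at random, payments and shares $q_i\ge0$ with $\sum_iq_i\le1$. Each bidder can
abstain, in which case he gets and pays nothing. The mechanism is otherwise arbitrary and may
depend on the environment.

\begin{theorem}\label{thm:one}
In $\mathcal E_n$, every Bayesian Nash equilibrium of every one-round mechanism has
\[
\Loss\ge\frac{p_0}{3n}\bigl(2\Phi(s/2)-1\bigr)\sim\frac{p_0}{3n}\sqrt{\frac{\nu}{2\pi n}}.
\]
\end{theorem}

\begin{proof}
Let $\chi=\E(M_i-1)^+=2\Phi(s/2)-1\le1$ and $X_i=\E[vq_i\mid i\text{ slow}]$. When $i$ is slow, no
message depends on $M_i$. Given $M_i=m$, the slow strategy therefore earns $mX_i-t_i$ for a constant
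$t_i$, and $t_i\le X_i$ because he could abstain. A fast bidder can play the slow strategy when
$m>1$ and abstain otherwise, which earns at least $\chi X_i$. So $i$'s expected profit is at least
\[
\frac{\chi X_i}{n}\ge\frac{\chi}{n-1}\,\E[vq_i;\text{all slow}].
\]
The loss is the sum of the bidders' profits and $\E[v(1-\sum_iq_i)]$. It is therefore at least
$\frac{\chi}{n-1}(1-1/n)^n\ge\chi/(3n)$. \qed
\end{proof}

Postponing the single round to time $2T$ does not help, since the same proof applies conditional on
the first-period news. Thus in $\mathcal E_n$, for small $\nu$, every equilibrium of our auction
raises more revenue than every equilibrium of every one-round mechanism.

\subsection{Two Rounds}

Let $n=2$. A \emph{contract} consists of a floor $k\ge0$ and a menu of triples $(q,t,h)$ with
$q\in[0,1]$, which includes the null trade $(0,0,k)$. At time $2T$ the outsider sees the contract
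and chooses a triple. He gets $q$ units and pays $t$. The holder, who does not act, gets $1-q$ units
and pays $h$. A contract is \emph{manipulation-resistant} if every triple satisfies
\begin{equation}\label{eq:resist}
h\le k\le h+t.
\end{equation}
The first inequality says that a seller posing as the outsider cannot raise the holder's payment
above the floor. The second says that a holder posing as the outsider cannot get the asset below
the floor.

In a \emph{contract auction}, each bidder at time $T$ abstains or submits a bid that names a
manipulation-resistant contract. An arbitrary, possibly random, rule accepts at most one bid, and
its contract is carried out. There are no other payments. We require only that withdrawing one bid
never lowers the chance that the other is accepted. The permitted contracts and the rule may depend
on the environment.

First-price auctions with any reserve are contract auctions. So is our auction with $n=2$ and the
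holder barred from ordering. There $h+t\ge k$ by \eqref{eq:revenue}, and $h\le k$ because
$\lambda b\theta\le\alpha k$.

\begin{theorem}\label{thm:two}
There is $\nu_1>0$ such that the following holds in $\mathcal E_2$ for $\nu\le\nu_1$. In every
contract auction, every Nash equilibrium in which the outsider chooses optimally from the menu has
\[
\Loss\ge\tfrac1{400}\,p_0\,\nu\log(1/\nu).
\]
\end{theorem}

The reason is as follows. The holder bears the risk that the price falls below the floor, and a
fast bidder can avoid this risk. To keep that advantage small, the floor must lie on the order of
$\sqrt{\log(1/\nu)}$ standard deviations below the price. Above the floor, \eqref{eq:resist} lets
the seller take back the holder's gains only by moving units to the outsider. The outsider then
earns a rent proportional to the square of the distance to the floor.

We do not claim this bound for mechanisms outside the class, such as those with entry fees, an
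active holder, or more than two rounds.

\section{Value of Timing Games}\label{sec:timing}

Theorem~\ref{thm:main} also limits the race for speed. Suppose that, before any news arrives, the
bidders simultaneously and independently buy their types from menus with nonnegative costs, each of
which has a free option. The purchases may be either all public or all private.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, consider any Nash equilibrium of this larger game
in which the auction is played in equilibrium for the resulting type distributions. Total expected
spending on speed is at most $Cp_0\nu\log(1/\nu)$.
\end{corollary}

\begin{proof}
Types are deterministic given public purchases and independent under private ones, so
Theorem~\ref{thm:main} applies. Each bidder can secure zero, so his expected spending is at most his
expected auction profit. These profits sum to at most the expected loss. \qed
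\end{proof}

By contrast, \eqref{eq:mpr} shows that in the first-price auction a bidder would pay about
$p_0\sqrt{\nu/\pi}$ for a publicly known lead of $T$.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:demand}}

Label the holder $0$ and the outsiders $1,\dots,n-1$. Write $\E_j$ for expectation given $j$'s
round-2 information, including his own randomization. Let $\xi=\sum_{e\in E_2}\xi_e$ and
\[
\tau=\frac{p}{\lambda b}=z_0+\frac{1-\beta\theta}{\lambda}\le\frac2\lambda.
\]
We have $z=z_0+\tau(v/p-1)$, and $v/p=\exp(\xi-\mu)$ for a constant $\mu\in[0,\nu/2]$. Taylor's
theorem and sub-Gaussian moment bounds give
\begin{equation}\label{eq:linear}
z=z_0+\tau\xi+\zeta,\qquad\|\xi\|_8=O(\sqrt\nu),\qquad\|\zeta\|_8=O(\nu).
\end{equation}

\paraheader{Step 1: marginal profits.} Divide all profits by $\alpha\lambda b$. Order $a_j$ then
earns $a_j(z-A)/\max(A,1)$, and the holder earns $z/\alpha-(z+\theta/\alpha)\bar A$ in addition. The
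derivative of $j$'s profit in his own order is
\[
D_j=\begin{cases}
z-A-a_j&\text{if }A<1,\ j\ge1,\\
-\theta/\alpha-A-a_0&\text{if }A<1,\ j=0,\\
z(A-a_j)/A^2-1&\text{if }A>1.
\end{cases}
\]
At $A=1$ these expressions give the two one-sided derivatives. So on $\{A\ge1\}$, every one-sided
derivative satisfies
\begin{equation}\label{eq:cap}
D_j\le|z|-1\ \text{ for all }j,\qquad D_j\ge-|z|-2\ \text{ for }j\ge1.
\end{equation}
Always $|D_j|\le|z|+22$, so we may differentiate under the expectation. If $a_j>1$, then
$D_j\le|z|/a_j-1$. Equilibrium orders therefore satisfy $a_j\le\max(1,\E_j|z|)$, and
$\|a_j\|_8=O(1)$.

\paraheader{Step 2: a stability estimate.} Let $a'$ be any profile of nonnegative orders such that
$a'_0=0$ and, for $j\ge1$, the order $a'_j$ depends only on $j$'s information and
$\|a'_j-z_0/n\|_8=O(\sqrt\nu)$. Let $A'=\sum_ja'_j$, and for $j\ge1$ put
\[
r_j=z-A'-a'_j,\qquad\varepsilon_j=\E_jr_j.
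\]
We claim that
\begin{equation}\label{eq:stable}
\E[(A-A')^2;A<1]+\Pr(A\ge1)=O\Bigl(\nu^2+\sum_{j\ge1}\E\varepsilon_j^2\Bigr).
\end{equation}

Put $\Delta_j=a_j-a'_j$ and $\Delta=A-A'$. Take $D_j$ to be the derivative on the side facing
$a'_j$. No bidder gains by moving a small fraction of the way towards $a'_j$, so
$\E[\Delta_jD_j]\ge0$. Since $j$ knows $\Delta_j$, the variable
\[
Z=\sum_{j\ge0}\Delta_jD_j-\sum_{j\ge1}\Delta_j(r_j-\varepsilon_j)
\]
has $\E Z\ge0$.

On $\{A<1\}$ we have $D_j=r_j-\Delta-\Delta_j$ for $j\ge1$. We also have $\Delta_0\ge0$ and
$D_0\le-\Delta-\Delta_0$. So on this event
\[
Z\le\sum_{j\ge1}\Delta_j\varepsilon_j-\Delta^2-\sum_{j\ge0}\Delta_j^2
\le\frac14\sum_{j\ge1}\varepsilon_j^2-\Delta^2.
\]

Let $\Omega$ be the event that $|z|\le1/4$, $A'\le1/4$, and all $|r_j|,|\varepsilon_j|\le1/20$. In
$L^8$, these variables are within $O(\sqrt\nu)$ of $z_0$, $\rho z_0$ and $0$ respectively. Markov's
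inequality gives $\Pr(\Omega^c)=O(\nu^4)$. Since $\|Z\|_2=O(1)$, it follows that
$\E[|Z|;\Omega^c]=O(\nu^2)$. Finally, on $\Omega\cap\{A\ge1\}$, \eqref{eq:cap} gives
\[
Z\le-\frac34A+\frac14\cdot\frac94+\frac1{10}\Bigl(A+\frac14\Bigr)\le-\frac1{16}.
\]
Combining these bounds with $\E Z\ge0$ proves \eqref{eq:stable}.

\paraheader{Step 3: part (a).} Take $a'_j=z_0/n$ for $j\ge1$. Then $r_j=z-z_0$, and
\eqref{eq:stable} gives $\Pr(A\ge1)=O(\nu)$. Splitting on $\Omega$, we also get
$\E[|z|+1;A\ge1]=O(\nu)$.

Now let $D_j$ denote right derivatives. No outsider gains from a small increase in his order, so
$\E D_j\le0$. On $\{A<1\}$,
\[
\sum_{j\ge1}D_j=(n-1)z-nA+a_0\ge(n-1)z-n\bar A.
\]
On $\{A\ge1\}$, by \eqref{eq:cap}, the same lower bound holds after subtracting $2(n-1)(|z|+1)$.
Hence $0\ge(n-1)z_0-n\E\bar A-O(\nu)$, which is (a).

\paraheader{Step 4: part (b).} For $e\in E_2$, let $\pi_{je}$ be the probability under the belief
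that outsider $j$ sees $e$. With $l$ ranging over the outsiders, define
\[
c_{je}=\frac{1}{2-\pi_{je}}\Bigl(1+\sum_l\frac{\pi_{le}}{2-\pi_{le}}\Bigr)^{-1},\qquad
a_j^\circ=\frac{z_0}n+\tau\sum_{e\in I_j\cap E_2}c_{je}\xi_e.
\]
Then $0<c_{je}\le1$ and $2c_{je}+\sum_{l\ne j}\pi_{le}c_{le}=1$. By independence of the types and
the news,
\begin{multline}\label{eq:exact}
\E_j\Bigl[z_0+\tau\xi-\sum_la_l^\circ-a_j^\circ\Bigr]\\
=\tau\sum_{e\in I_j\cap E_2}\xi_e\Bigl(1-2c_{je}-\sum_{l\ne j}\pi_{le}c_{le}\Bigr)=0.
\end{multline}
Given $I_j$, the variable $a_j^\circ-z_0/n$ is centered and sub-Gaussian with variance parameter at
most $\tau^2\nu$. So $a'_j=(a_j^\circ)^+$ is admissible in Step 2. Since $z_0\ge6nw/\lambda$,
\[
\Pr(a_j^\circ<0)\le\exp\Bigl(-\frac{z_0^2}{2n^2\tau^2\nu}\Bigr)\le\nu^4,
\]
and therefore $\|a'_j-a_j^\circ\|_2=O(\nu)$. With \eqref{eq:linear} and \eqref{eq:exact}, this gives
$\|\varepsilon_j\|_2=O(\nu)$ and $\E A'=\rho z_0+O(\nu)$. The right side of \eqref{eq:stable} is now
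$O(\nu^2)$, so
\[
\E|\bar A-A'|\le\E[\Delta^2;A<1]^{1/2}+\|1+A'\|_2\Pr(A\ge1)^{1/2}=O(\nu).
\]
This proves the first claim of (b). For the second, use
\[
z^+\bar A\le2z_0\bar A+(\tau\xi-z_0)^++|\zeta|.
\]
The last two terms have expectation $O(\nu)$, by \eqref{eq:linear} and because
$\Pr(\tau\xi>z_0)\le\nu^4$. \qed

\subsection{Proof of Proposition \ref{prop:manip}}

Given $A$, the allocation and payment of an order are linear in its size. This proves the first
claim.

Let the bidders order $S$ in total, and let the seller raise the total to $A\ge S$. Her receipts
from the bidders, less $c$ times the quantity delivered to them, are
\[
(k-c)(1-\alpha\bar A)+\lambda b\theta\bar A+\frac{\alpha S}{\max(A,1)}(k-c+\lambda bA).
\]
Here $k-c\ge(\gamma-2\beta)b\ge21\lambda b$. For $A<1$, the derivative in $A$ is
\[
-\alpha(k-c)+\lambda b(\theta+\alpha S)\le-2.1\lambda b+2.1\lambda b=0.
\]
For $A>1$ it is $-\alpha S(k-c)/A^2\le0$. So $A=S$ is optimal for her. \qed

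\subsection{Proof of Proposition \ref{prop:exist}}

There are finitely many information sets, and $|z|$ is bounded over all histories. By the formula
for $D_j$ above, orders exceeding $1+\max|z|$ are strictly dominated. We may therefore restrict
orders to a compact interval.

For small $\epsilon>0$, require every round-1 action, including abstention, to have probability at
least $\epsilon$. Assign a separate agent to each information set. A game with finitely many
players, compact metric action sets and continuous payoffs has a mixed equilibrium
\citep{glicksberg}, so this game has one. Every information set is reached with positive
probability, and the posterior at each public history is a product across bidders.

Let $\epsilon\to0$ along a sequence on which the strategies converge weakly and the posteriors
converge. The limiting beliefs are products, and each factor obeys Bayes' rule whenever its
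conditioning event has positive probability in the limit. By continuity, every agent's limiting
strategy is a best response. A bidder's own round-1 deviation does not affect the other bidders'
factors at any given history, so his round-2 agents also respond optimally after such a deviation.
Backward induction over his two moves shows that the limit is a Nash equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:two}}

Write $\ell=\Loss$ and $u=\frac s3\sqrt{\log(1/s)}$, where $s^2=\nu/2$. Then
$u^2\ge\frac1{36}\nu\log(1/\nu)$, so it suffices to show that $\ell\ge(\frac1{10}-o(1))u^2$. We may
assume $\ell\le u^2$. All $o(\cdot)$ terms are uniform over auctions and equilibria. The loss is the
sum of the two bidders' expected profits and $\E[v;\text{no sale}]$. All three are nonnegative, so
each is at most $\ell$.

\paraheader{Step 1: some slow bidder often wins.} Both bidders are slow with probability $1/4$, and
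then the outcome of round 1 is independent of the news. Conditional on this event, the probability
of no sale is at most $4\ell$. So some bidder $i$ wins with conditional probability at least
$(1-4\ell)/2$. Let $H$ be the event that $i$ wins, and let $\E^*$ denote expectation given that $i$
is slow. Then
\[
X:=\E^*[v/M_i;H]\ge(1-4\ell)/4\ge1/5.
\]

When $i$ is slow, neither bid depends on $M_i$. Let $(q,t,h)$ be the outsider's choice, put
$\bar k=\E^*[k;H]$, and define
\begin{align*}
f(m)&=\E^*[v(1-q)-h;H\mid M_i=m],\\
\varphi(m)&=\E^*[vq-t;H\mid M_i=m],\\
Q(m)&=\E^*[qv/M_i;H\mid M_i=m].
\end{align*}
Thus $f$ is the holder's profit and $\varphi\ge0$ is the outsider's. The outsider knows $M_i$ in
round 2, and at $m'$ he could make the choice that he makes at $m$. So
$\varphi(m')\ge\varphi(m)+(m'-m)Q(m)$. It follows that $\varphi$ is convex and nondecreasing, with
$\varphi'=Q$ almost everywhere. By \eqref{eq:resist},
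\[
v-k-vq\le v(1-q)-h\le v-k-(vq-t).
\]
Taking expectations, with $\Lambda(m)=mX-\bar k$,
\begin{equation}\label{eq:sandwich}
\Lambda(m)-mQ(m)\le f(m)\le\Lambda(m).
\end{equation}

\paraheader{Step 2: incentive constraints.} A bidder who abstains leaves his rival's contract
unchanged and does not lower its chance of acceptance. He therefore earns at least what he earns as
an outsider in equilibrium. Applied to $i$'s rival, this gives
\begin{equation}\label{eq:rival}
\ell\ge\tfrac12\E\varphi(M_i).
\end{equation}
Applied to the slow type of $i$, it gives $\E f(M_i)\ge0$. In particular $\bar k$ is finite.

The fast type of $i$ can bid like the slow type when $f(M_i)>0$ and abstain otherwise. Hence
$\frac12\E f(M_i)^+\le\ell$. Together with $\E f(M_i)\ge0$, this gives
$\E|f(M_i)|\le4\ell\le4u^2$.

On $[1-3u,1]$, the lognormal density of $M_i$ is at least
\[
\frac1{s\sqrt{2\pi}}\exp\Bigl(-\frac{(9+o(1))u^2}{2s^2}\Bigr)=s^{-1/2+o(1)},
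\]
which tends to infinity. Therefore $\int_{1-3u}^1|f(m)|\,dm=o(u^2)$.

\paraheader{Step 3: the outsider's rent.} Integrate the right inequality of \eqref{eq:sandwich} over
$[1-3u,1-u]$. Since $\Lambda$ is affine, this gives $2u\Lambda(1-2u)\ge-o(u^2)$. Now integrate the
left inequality over $[1-2u,1]$, where $m\le1$:
\begin{align*}
\varphi(1)\ge\int_{1-2u}^1Q(m)\,dm
&\ge2u\Lambda(1-u)-o(u^2)\\
&=2u\Lambda(1-2u)+2Xu^2-o(u^2)\ge\bigl(\tfrac25-o(1)\bigr)u^2.
\end{align*}
The function $\varphi$ is nonnegative and nondecreasing, and $\Pr(M_i\ge1)\to1/2$. So
\eqref{eq:rival} gives $\ell\ge(\frac1{10}-o(1))u^2$. \qed

\end{document}
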